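# GENERALIZED QUASI-VARIATIONAL-LIKE INEQUALITIES ON NON-COMPACT SETS: LOCATING SOLUTIONS INDEPENDENTLY OF THE ADMISSIBLE OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be an upper semi-continuous constraint map with nonempty closed convex values on a convex subset of a Hausdorff locally convex space. We consider the generalized quasi-variational-like inequalities with constraint $L$ whose data are *admissible*. This means that the operator is upper hemi-continuous and pseudo-monotone type II with compact convex values, and that the data satisfy convexity and continuity conditions, a local lower bound, a quasi-monotonicity condition, an openness condition at the fixed points of $L$, and a coercivity condition. We prove that one quasi-component of the fixed point set of $L$ contains a solution of every such problem, and that every essential set of fixed points has the same property. This gives lower bounds for the number of solutions which depend on $L$ alone. The domain need not be para-compact or bounded. A theorem of M.S.R. Chowdhury, after a necessary correction, is a special case.

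*2020 Mathematics Subject Classification:* 47H04, 47H10, 47J20, 49J40, 54C60.

*Keywords:* Quasi-variational-like inequalities, pseudo-monotone type II operators, essential sets of fixed points, multiple solutions.

## 1. Introduction

Let $A$ be a convex subset of a topological vector space $G$, paired with a vector space $H$. Given $L:A\to2^A$, $J:A\to2^H$, $\beta:A\times A\to G$ and $g:A\times A\to\mathbb R$, a *solution* of the generalized quasi-variational-like inequality is a point $\hat b\in L(\hat b)$ for which some $\hat w\in J(\hat b)$ satisfies
$$\operatorname{Re}\langle\hat w,\beta(\hat b,a)\rangle+g(\hat b,a)\le0\qquad\text{for all }a\in L(\hat b).$$

Following Shih and Tan [19] and Chowdhury, Abdou and Cho [8], Chowdhury [7, Theorem 3.1] gave an existence theorem for upper hemi-continuous, $(\beta,g)$-pseudo-monotone type II operators on bounded para-compact convex sets. It assumes, among other things, that $L$ is upper semi-continuous and that a certain set $\Sigma$ is open.

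Openness conditions of this kind also occur in Tian and Zhou [20], in a theorem of Lassonde (see [9, Theorem 2.2]), and in Cotrina, Hantoute and Svensson [9, Theorem 3.5]. These results use semi-continuity on the whole domain rather than pseudo-monotonicity. For continuous constraints, problems with generalized monotonicity are treated in [1] and [10]. Pseudo-monotonicity in the sense of Brézis is treated by Kanzow and Steck [15] and by Bianchi, Kassay and Pini [3].

These theorems give one solution, somewhere in the fixed point set $F$ of $L$. We show that $L$ itself determines parts of $F$ in which solutions must occur. Let $L$ have nonempty convex values and be locally separated (Definition 2.1). For the triples $(J,\beta,g)$ which are admissible for $L$ (Definition 2.2), Theorem 3.1 gives two conclusions:

* a single quasi-component of $F$ contains a solution for every triple;
* each essential subset of $F$ contains a solution for every triple.

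For instance, if $L$ changes direction $k$ times along a linear functional, in the sense of Corollary 3.2, then every admissible problem has at least $k$ solutions. We know of no earlier result of this kind for these inequalities. The hypotheses are also weaker than the corrected hypotheses of [7]; see Example 3.5 and Remark 3.6.

For continuous data in $\mathbb R^n$, one could follow pieces of $F$ of nonzero index along the homotopy $b\mapsto\operatorname{proj}_{L(b)}(b-tJ(b))$. This is not available here, since $J$ is regular only along segments and $L$ need not be lower semi-continuous. Instead we glue several different problems into one self-map of a polytope. To pass between a problem and the constraint, we perturb by $g$ the functionals which separate $b$ from $L(b)$.

Essential fixed points and components are due to Fort [12] and Kinoshita [16], and graph approximations to Cellina [6]. We also use the partition of unity of [19] and [7], the test at the limit point of Brézis, Nirenberg and Stampacchia [5], the patching of correspondences of Borglin and Keiding [4], and coercivity in the style of Fan [11].

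## 2. Preliminaries

Throughout, $G$ is a real or complex Hausdorff topological vector space and $A\subset G$ is nonempty and convex. The bilinear functional $\langle\cdot,\cdot\rangle$ on $H\times G$ separates the points of $H$, and $H$ has the topology $\sigma\langle H,G\rangle$. Interiors, supports and neighborhoods in $A$ are relative to $A$. A *polytope* is the convex hull of a nonempty finite subset of $A$.

The map $L:A\to2^A$ has nonempty convex values, and $F=\{b\in A:b\in L(b)\}$. The *quasi-component* of $z\in F$ is the intersection of all closed-and-open subsets of $F$ containing $z$. It equals the connected component of $z$ when $F$ is compact or locally connected.

**Definition 2.1.** $L$ is *locally separated* if for every $b\in A\setminus F$ there are an open neighborhood $W$ of $b$ and a continuous real-linear functional $h$ on $G$ such that
$$h(x-a)\ge1\qquad\text{for all }x\in W,\ a\in L(W).$$

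Such a set $W$ misses $F$, so $F$ is then closed. By strict separation of $b$ from $L(b)$, an upper semi-continuous $L$ is locally separated if $G$ is locally convex and the values are closed in $A$. The same holds if $G^*$ separates points and the values are compact.

For a triple $(J,\beta,g)$ put
$$m(a,b)=\inf_{u\in J(a)}\operatorname{Re}\langle u,\beta(b,a)\rangle+g(b,a),\qquad s(a,b)=\inf_{w\in J(b)}\operatorname{Re}\langle w,\beta(b,a)\rangle+g(b,a).$$
As in [7] and [8], $J$ is *$(\beta,g)$-pseudo-monotone type II* if, for every net $b_\alpha\to b$ in $A$,
$$\limsup_\alpha m(b,b_\alpha)\le0\quad\Longrightarrow\quad\limsup_\alpha m(a,b_\alpha)\ge m(a,b)\ \text{ for all }a\in A.\tag{2.1}$$
Strong type II operators satisfy this for all weakly convergent nets, so they are included.

**Definition 2.2.** The triple $(J,\beta,g)$ is *admissible* for $L$ if the following hold.

**(H1)** $J$ has nonempty compact convex values. For each $p\in G$, the function $b\mapsto\sup_{u\in J(b)}\operatorname{Re}\langle u,p\rangle$ is upper semi-continuous on every segment in $A$.

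**(H2)** $\beta(b,\cdot)$ is affine and $\beta(b,b)=0$ for all $b$. The function $\operatorname{Re}\langle u,\beta(\cdot,a)\rangle$ is continuous for all $u\in H$ and $a\in A$.

**(H3)** $g(b,\cdot)$ is concave and $g(b,b)=0$ for all $b$. Each $g(\cdot,a)$ is lower semi-continuous on every polytope.

**(H4)** Either each $m(a,\cdot)$ is lower semi-continuous on $A$, or $J$ is $(\beta,g)$-pseudo-monotone type II and every $b\in A\setminus F$ has a neighborhood $W$ such that $g$ is bounded below on $W\times L(W)$.

**(H5)** One of the following holds.

* (a) $\min_{a\in B}m(a,b)\le0$ for every nonempty finite $B\subset A$ and $b\in\operatorname{co}B$. In this case put $f=m$.
* (b) For all $a,b\in A$, $m(a,b)>0$ implies $s(a,b)\ge0$, and the function $t\mapsto s(a,b+t(a-b))$ on $[0,1]$ is lower semi-continuous at $0$. In this case put $f=s$.

**(H6)** The set $\Sigma=\{b\in A:f(a,b)>0\text{ for some }a\in L(b)\}$ satisfies $F\cap\Sigma\subset\operatorname{int}\Sigma$.

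**(H7)** There are a nonempty compact $K\subset A$ and a nonempty compact convex $D\subset A$ such that, for each $b\in A\setminus K$, some $a\in D\cap L(b)$ has $f(a,b)>0$.

For each admissible triple we fix such $f$, $K$ and $D$. We put $\gamma=0$ if the first alternative of (H4) holds, and $\gamma=g$ otherwise. When $\beta(b,a)=b-a$, the semi-continuity in (H5)(b) follows from (H1) and (H3).

The first lemma turns (2.1) into a statement about neighborhoods. Part (c) uses an argument of Gale, Klee and Rockafellar [13].

**Lemma 2.3.** *Let $(J,\beta,g)$ be admissible and let $a,b\in A$.*

(a) *$\liminf_{x\to b}\gamma(x,b)\ge0$.*

(b) *If $m(a,b)>0$, there are $\varepsilon>0$ and a neighborhood $W$ of $b$ such that every $x\in W$ satisfies*
$$m(a,x)>0\qquad\text{or}\qquad\big[\,m(b,x)>0\ \text{ and }\ \gamma(x,b)>\varepsilon\,\big].$$

(c) *For every polytope $X$, the set $\{x\in X:m(a,x)>0\}$ is open in $X$.*

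*Proof.* All three statements are immediate under the first alternative of (H4), so assume the second, with $\gamma=g$. Fix $u\in J(b)$ and put $e(x)=\operatorname{Re}\langle u,\beta(x,b)\rangle$. Then
$$m(b,x)\le e(x)+g(x,b),\qquad e(x)\to0\ \text{ as }x\to b.\tag{2.2}$$

(a) Suppose that $x_\alpha\to b$ and $g(x_\alpha,b)\le-c<0$. Then $\limsup m(b,x_\alpha)\le-c$. Now (2.1) with $a=b$ gives $-c\ge m(b,b)=0$, which is false.

(b) Suppose that for every pair $(W,\varepsilon)$ some $x\in W$ has $m(a,x)\le0$ and $m(b,x)\le2\varepsilon$. These points form a net which contradicts (2.1). Hence, for some $(W,\varepsilon)$, every $x\in W$ has $m(a,x)>0$ or $m(b,x)>2\varepsilon$. Shrink $W$ so that $e<\varepsilon$ on it, and use (2.2).

(c) Let $b\in X$ satisfy $m(a,b)>0$, and take $W,\varepsilon$ from (b). The functions $g(\cdot,v)$, with $v$ a vertex of $X$, are bounded below on $X$. By concavity, $g\ge-M$ on $X\times X$ for some $M>0$. Choose $t\in(0,1)$ with $tM/(1-t)<\varepsilon$.

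Since $X$ is defined in its affine hull by finitely many linear inequalities, $X_t=b+t(X-b)$ is a neighborhood of $b$ in $X$. For $x=(1-t)b+ty$ with $y\in X$,
$$0=g(x,x)\ge(1-t)g(x,b)-tM,$$
so $g(x,b)<\varepsilon$. By (b), $m(a,\cdot)>0$ on $W\cap X_t$. □

We need Kneser's minimax theorem [17]. Let $X$ be a nonempty convex set and $Y$ a nonempty compact convex subset of a Hausdorff topological vector space. If $k:X\times Y\to\mathbb R$ is concave in $x$, and convex and lower semi-continuous in $y$, then $\min_y\sup_xk=\sup_x\min_yk$.

The next proof combines Minty's argument with one of Aussel and Hadjisavvas [2].

**Lemma 2.4.** *Let $L$ be locally separated and let $(J,\beta,g)$ be admissible.*

(a) *If $f(a,b)>0$, then $m(b+t(a-b),b)>0$ for some $t\in(0,1]$, and $b\notin\operatorname{co}\{c\in A:m(c,b)>0\}$.*

(b) *The set $S=F\setminus\Sigma$ is a compact subset of $K$, and all its points are solutions.*

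*Proof.* Write $x_t=b+t(a-b)$. By (H2) and (H3),
$$m(x_t,b)\ge t\Big[\inf_{u\in J(x_t)}\operatorname{Re}\langle u,\beta(b,a)\rangle+g(b,a)\Big].$$
The bracket is lower semi-continuous in $t$ by (H1), and equals $s(a,b)$ at $t=0$. Therefore
$$s(a,b)>0\quad\Longrightarrow\quad m(x_t,b)>0\ \text{ for all small }t>0.\tag{2.3}$$

(a) Under (H5)(a) both assertions are immediate, with $t=1$. Under (H5)(b) the first is (2.3).

For the second, suppose that $b\in\operatorname{co}\{a_1,\dots,a_k\}$ with all $m(a_j,b)>0$. For small $t>0$, Lemma 2.3(c) gives $m(a_j,x_t)>0$, and hence $s(a_j,x_t)\ge0$, for all $j$. Since $s(\cdot,x_t)$ is concave, $s(b,x_t)\ge0$ and
$$0=s(x_t,x_t)\ge(1-t)s(b,x_t)+t\,s(a,x_t)\ge t\,s(a,x_t).$$
Dividing by $t$ and letting $t\to0$ gives $s(a,b)\le0$, a contradiction.

(b) By (H6), $S=F\setminus\operatorname{int}\Sigma$ is closed, and by (H7) it lies in $K$. Let $b\in S$. Then $s(a,b)\le0$ for all $a\in L(b)$. This is the definition of $S$ if $f=s$. If $f=m$, it follows from (2.3), because $x_t\in L(b)$. Kneser's theorem, applied to $\operatorname{Re}\langle w,\beta(b,a)\rangle+g(b,a)$ on $L(b)\times J(b)$, gives the required $\hat w$. □

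We use the following finite-dimensional form of the essential sets of [12] and [16]. It involves only $L$.

**Definition 2.5.** For a neighborhood $V$ of $0$ in $G$, put
$$L_V(x)=\operatorname{co}\big(L((x+V)\cap A)+V\big).$$
A *$V$-approximation* is a continuous map $\ell:X\to X$ on a polytope $X$ such that $\ell(x)\in L_V(x)$ for all $x\in X$.

A closed set $T\subset F$ is *essential* if for every compact $Z\subset A\setminus T$ there are a neighborhood $V$ of $0$ and a finite $B_0\subset A$ with the following property: every $V$-approximation on a polytope containing $B_0$ has a fixed point outside $Z+V$.

This property of $V$ passes to smaller neighborhoods.

## 3. Location and multiplicity of solutions for upper hemi-continuous and $(\beta,g)$-pseudo-monotone type II operators

**Theorem 3.1.** *Let $A$ be a nonempty convex subset of a Hausdorff topological vector space. Let $L:A\to2^A$ be locally separated with nonempty convex values, and suppose that at least one triple is admissible for $L$.*

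(a) *There is a quasi-component $Q$ of $F$ such that every admissible triple $(J,\beta,g)$ has a solution in $Q$.*

(b) *If $T\subset F$ is essential, then every admissible triple has a solution in $T$.*

*In both cases the solution can be taken in the compact set $K$ of the triple.*

*Proof.* Steps 1–3 prove the following claim, and Steps 4 and 5 deduce the theorem. Objects attached to the $i$-th triple carry the index $i$.

**Claim.** *Let $(J_i,\beta_i,g_i)$, $1\le i\le n$, be admissible and let $Y\subset A$ be closed. Let $O_i\subset\Sigma_i$ be open sets which cover $F\cap Y$, with no point of $F$ in two of them. Then, for every neighborhood $V$ of $0$ and every finite $B_0\subset A$, some $V$-approximation on a polytope containing $B_0$ has no fixed point in $Y$.*

Choose an open balanced neighborhood $U$ of $0$ with $U+U\subset V$. Replacing $O_i$ by $O_i\cap(F+U)$, we may assume that $O_i\subset F+U$.

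**Step 1.** We construct systems of weights.

Call $(P,h)$ a *separating pair* if $P\subset A$ is open, $h$ is a continuous real-linear functional, and
$$h(x-a)+\theta\gamma_i(x,a)\ge1\qquad(x\in P,\ a\in L(P),\ 0\le\theta\le1,\ 1\le i\le n).\tag{3.1}$$
Every $b\notin F$ lies in the set $P$ of such a pair. Indeed, by (H4) we can shrink the neighborhood in Definition 2.1 until all $\gamma_i\ge-M$ on $P\times L(P)$, where $M\ge0$. We then multiply $h$ by $M+1$.

A *system of weights* consists of finitely many separating pairs $(P_k,h_k)$ and continuous functions $\sigma_k,\delta_1,\dots,\delta_n:A\to[0,\infty)$ such that
$$\operatorname{supp}\sigma_k\subset P_k,\qquad\operatorname{supp}\delta_i\subset O_i,\qquad\operatorname{supp}\delta_i\cap\operatorname{supp}\delta_j=\emptyset\quad(i\ne j).$$
Put $\tau=\sum_k\sigma_k$ and $\rho=\tau+\sum_i\delta_i$. The *domain* of the system is the open set
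$$\Omega=(A\setminus Y)\cup\{\rho>0\}.$$

We need the following enlargement property.

**(E)** *Let $K'\subset\Omega$ and $C\subset A$ be compact. We can add nonnegative functions to the $\delta_i$ and append new weights $\sigma_k$, all vanishing near $K'$, so as to obtain a system whose domain contains $C$.*

To prove it, note that $C'=C\setminus\Omega$ is a compact subset of $Y$ which misses $K'$. The sets $T_i=F\cap C'\cap O_i$ partition $F\cap C'$ into relatively open sets, so they are compact. For $j\ne i$, the set $T_i$ misses $O_j$, and hence misses $\operatorname{supp}\delta_j$.

Since $A$ is Hausdorff and completely regular, there are continuous functions $\delta_i'\ge0$ with pairwise disjoint supports such that $\delta_i'>0$ on $T_i$ and
$$\operatorname{supp}\delta_i'\subset O_i\setminus\Big(K'\cup\bigcup_{j\ne i}\operatorname{supp}\delta_j\Big).$$
Replace $\delta_i$ by $\delta_i+\delta_i'$. The set of points of $C'$ where all $\delta_i'$ vanish is compact and misses $F$. Cover it by finitely many sets $\{\sigma>0\}$, where $\sigma\ge0$ is continuous and supported in $P\setminus K'$ for a separating pair $(P,h)$. Appending these weights proves (E).

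**Step 2.** We associate a correspondence $R$ with a system of weights.

Define
$$E_0=\{x\in\Omega\cap Y:2\tau(x)\ge\rho(x)\},\qquad E_i=\{x\in\Omega\cap Y:2\delta_i(x)\ge\rho(x)\}\quad(1\le i\le n).$$
These sets are closed in $\Omega$. They cover $\Omega\cap Y$, because at most one $\delta_i$ is nonzero at each point. The sets $E_1,\dots,E_n$ are pairwise disjoint, and $E_i\subset O_i$ for $i\ge1$. Put
$$m_0(a,x)=\sum_k\sigma_k(x)h_k(x-a)+\sum_{i=1}^n\delta_i(x)\gamma_i(x,a),$$
and, for $x\in\Omega$,
$$R(x)=\{a\in A:\ m_i(a,x)>0\text{ for every }i\in\{0,\dots,n\}\text{ with }x\in E_i\}.$$
We verify three properties.

**(I)** *If $x\in\Omega\cap Y$, then $x\notin\operatorname{co}R(x)$.*

For $x\in E_0$ this holds because $m_0(\cdot,x)$ is concave and $m_0(x,x)=0$. For $x\in E_i\subset\Sigma_i$ with $i\ge1$, it follows from Lemma 2.4(a).

**(II)** *For every polytope $X\subset\Omega$ and every $a\in A$, the set $\{x\in X:a\in R(x)\}$ is open in $X$.*

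This set is the intersection over $i$ of the sets $(X\setminus E_i)\cup\{x\in X:m_i(a,x)>0\}$. For $i\ge1$ these are open by Lemma 2.3(c). For $i=0$, the function $m_0(a,\cdot)$ is lower semi-continuous on $X$ by (H3), since the weights are continuous and nonnegative.

For $b\in\Omega$, call $a\in L(b)$ *suitable* if $f_i(a,b)>0$ whenever $b\in E_i$ with $i\ge1$. There is at most one such $i$, and $E_i\subset\Sigma_i$, so suitable points exist.

**(III)** *If $a$ is suitable for $b$, there are an open neighborhood $W\subset\Omega$ of $b$ and a finite subset $B$ of the segment $[b,a]$ such that*
$$B\subset L_V(x)\quad\text{and}\quad B\cap R(x)\ne\emptyset\qquad\text{for all }x\in W.\tag{3.2}$$

Choose $W\subset\Omega\cap(b+U)$ disjoint from each of the sets $E_0,\dots,E_n$ and $\operatorname{supp}\sigma_k$ which does not contain $b$. For $x\in W$ we have $b\in x+V$, so $a\in L_V(x)$.

Let $x\in W\cap E_0$, and choose $j$ such that $\delta_i(x)=0$ for all $i\ne j$. Then $\tau(x)>0$ and $\theta=\delta_j(x)/\tau(x)\in[0,1]$. If $\sigma_k(x)>0$, then both $x$ and $b$ lie in $\operatorname{supp}\sigma_k\subset P_k$. Hence (3.1) gives
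$$m_0(a,x)=\sum_k\sigma_k(x)\big[h_k(x-a)+\theta\gamma_j(x,a)\big]\ge\tau(x)>0\qquad(x\in W\cap E_0).\tag{3.3}$$

*Case 1.* Let $b\notin E_1\cup\dots\cup E_n$. Then $B=\{a\}$ satisfies (3.2), by (3.3).

*Case 2.* Let $b\in E_i$ with $i\ge1$. By Lemma 2.4(a), some $a'=(1-t)b+ta$ with $0<t\le1$ has $m_i(a',b)>0$. Take $B=\{a',b\}$.

Since $b\in O_i\subset F+U$, there is $z\in F$ with $b\in z+U$. For $x\in W$ we have $z\in x+V$ and $b\in L(z)+V$. Thus $b\in L_V(x)$, and $B\subset L_V(x)$ by convexity.

By Lemma 2.3(b), after shrinking $W$ there is $\varepsilon>0$ such that each $x\in W$ satisfies
$$m_i(a',x)>0\qquad\text{or}\qquad\big[\,m_i(b,x)>0\ \text{ and }\ \gamma_i(x,b)>\varepsilon\,\big].\tag{3.4}$$
If $b\notin E_0$, then $W$ misses every $E_j$ with $j\ne i$, and (3.4) proves (3.2).

Suppose that $b\in E_0$. Then $\delta_i(b)=\tau(b)>0$, and the other $\delta_j$ vanish near $b$. Therefore
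$$m_0(b,x)=\delta_i(x)\gamma_i(x,b)+o(1)\qquad(x\to b).$$
In particular, $\liminf_{x\to b}m_0(b,x)\ge0$ by Lemma 2.3(a). We can thus shrink $W$ so that, for all $x\in W$,
$$(1-t)m_0(b,x)+t\tau(x)>0,\qquad\text{and}\qquad\gamma_i(x,b)>\varepsilon\ \Longrightarrow\ m_0(b,x)>0.\tag{3.5}$$
Concavity, (3.3) and (3.5) give $m_0(a',x)>0$ on $W\cap E_0$. So the first alternative in (3.4) yields $a'\in R(x)$. By (3.5), the second yields $b\in R(x)$. This proves (III).

**Step 3.** We complete the proof of the Claim.

Let $K^*=\bigcup_iK_i$. Apply (E) to the zero system, with $K'=\emptyset$, to obtain a system whose domain contains $K^*$. By (III) and compactness, there are pairs $(W_j,B_j)$, $1\le j\le p$, which satisfy (3.2) and whose sets $W_j$ cover $K^*$. Put
$$C=\operatorname{co}(D_1\cup\dots\cup D_n\cup B_0\cup B_1\cup\dots\cup B_p).$$
This set is compact, being the convex hull of finitely many compact convex sets.

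Apply (E) again, with $K'=K^*$, so that the domain contains $C$. This does not change $R$ on some open neighborhood of $K^*$. After intersecting $W_1,\dots,W_p$ with that neighborhood, they still cover $K^*$, and (3.2) holds for the new $R$.

Each $b\in C\setminus K^*$ has a suitable point in $D_1\cup\dots\cup D_n$. To find it, apply (H7) to the $i$-th triple if $b\in E_i$ with $i\ge1$, and to the first triple otherwise. For this point, the set $B$ in (III) lies in $C$. By compactness we can extend our list to pairs $(W_j,B_j)$, $1\le j\le q$, satisfying (3.2), with all $B_j\subset C$ and $C\subset\bigcup_jW_j$.

Let $X=\operatorname{co}(B_0\cup\dots\cup B_q)$, so that $X\subset C\subset\Omega$. By (II) and (3.2), the sets
$$\{x\in X\cap W_j:c\in R(x)\},\qquad1\le j\le q,\ c\in B_j,$$
form a finite open cover of $X$. Let $(\lambda_{j,c})$ be a subordinate continuous partition of unity, and define
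$$\ell(x)=\sum_{j,c}\lambda_{j,c}(x)\,c.$$
Then $\ell:X\to X$ is continuous and $\ell(x)\in L_V(x)\cap\operatorname{co}R(x)$. By (I), $\ell$ has no fixed point in $Y$. The Claim is proved.

**Step 4.** We prove (a).

First let $F_1,\dots,F_n$ be pairwise disjoint closed sets with union $F$, and take any $n$ admissible triples. With $S_i=F\setminus\Sigma_i$, we assert that
$$F_i\cap S_i\ne\emptyset\quad\text{for some }i.\tag{3.6}$$
Otherwise $F_i\subset\operatorname{int}\Sigma_i$ for all $i$, by (H6). The Claim then applies with $Y=A$ and $O_i=\operatorname{int}\Sigma_i\setminus\bigcup_{j\ne i}F_j$. It gives a continuous self-map of a polytope with no fixed point, contrary to Brouwer's theorem.

Now suppose that no quasi-component of $F$ meets the set $S$ of every admissible triple. Fix one triple, with set $S_*$. For each $z\in S_*$, choose a triple whose set $S_z$ misses the quasi-component of $z$. Since $S_z$ is compact, some closed-and-open subset $F_z$ of $F$ contains $z$ and misses $S_z$.

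Finitely many $F_z$ cover the compact set $S_*$. Make them disjoint by taking successive differences, and assign to each its chosen triple. Assign the fixed triple to the rest of $F$, which is closed and misses $S_*$. This contradicts (3.6). Lemma 2.4(b) now gives (a), with the solution in $K$.

**Step 5.** We prove (b).

Suppose that $T\cap S=\emptyset$ for some admissible triple. The set $Z=A\setminus\operatorname{int}\Sigma$ is closed, and it lies in $K$ by (H7). Thus $Z$ is compact, and it misses $T$ by (H6).

Take $V$ and $B_0$ as in Definition 2.5, with $V$ open. Apply the Claim with $n=1$, $O_1=\operatorname{int}\Sigma$ and $Y=A\setminus(Z+V)$. We obtain a $V$-approximation on a polytope containing $B_0$ whose fixed points all lie in $Z+V$, a contradiction. Hence $T\cap S\ne\emptyset$, and Lemma 2.4(b) completes the proof. □

We next give a test for essential sets. Let $\lambda$ be a continuous real-linear functional on $G$. Call $r\in\lambda(A)$ a *rising level* if there is $c>0$ such that
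$$\lambda(a)\ge r+c\qquad\text{whenever }a\in L(b)\text{ and }|\lambda(b)-r|<c.$$
Call it a *falling level* if the same holds with $\lambda(a)\le r-c$.

**Corollary 3.2.** *Let $L$ be as in Theorem 3.1, and let the levels $r_0<r_1<\dots<r_k$ be alternately rising and falling, starting with either kind. Then every admissible triple has solutions $b_1,\dots,b_k$ with $r_{j-1}<\lambda(b_j)<r_j$.*

*Proof.* Let $p<q$ be consecutive levels. Put $\Delta=\{x\in G:p\le\lambda(x)\le q\}$ and $T=F\cap\Delta$. No point of $F$ lies on either level, so it suffices to prove that $T$ is essential.

Let $Z\subset A\setminus T$ be compact. For each $z\in Z$ we choose an open neighborhood $V_z$ of $0$. If $z\notin\Delta$, we require that $z+V_z+V_z$ miss $\Delta$. Otherwise $z\notin F$. We then take $W,h$ from Definition 2.1 and require
$$(z+V_z+V_z+V_z)\cap A\subset W,\qquad|h|<1\text{ on }V_z.$$
In this case $h(x-y)>0$ for $x\in(z+V_z+V_z)\cap A$ and $y\in L_{V_z}(x)$.

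Cover $Z$ by finitely many sets $z+V_z$, and take $V$ inside all the corresponding $V_z$. Then no $V$-approximation has a fixed point in $\Delta\cap(Z+V)$. Require also that $|\lambda|<c$ on $V$, where $c$ works for both levels. Let $B_0=\{x_p,x_q\}\subset A$, with $\lambda(x_r)=r$.

Let $\ell:X\to X$ be a $V$-approximation with $B_0\subset X$, and let $r\in\{p,q\}$. Whenever $\lambda(x)=r$, we have $\lambda(\ell(x))>r$ if $r$ is rising, and $\lambda(\ell(x))<r$ if $r$ is falling. Hence the linear homotopy from $\ell$ to the constant $\ell(x_r)$ has no fixed point on this level.

We use the fixed point index on $X$ (see [14]). It is additive, it is invariant under homotopies without boundary fixed points, and it vanishes when there is no fixed point. A constant map has index $1$ on an open set containing its value. Thus the index of $\ell$ on $\{x\in X:\lambda(x)<r\}$ is $1$ if $r$ is falling and $0$ if $r$ is rising. By additivity, its index on $\{x\in X:p<\lambda(x)<q\}$ is $\pm1$. So $\ell$ has a fixed point in $\Delta$, necessarily outside $Z+V$. □

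In the next result, (H6) follows from a condition on $L$. It strengthens [15, Theorem 4.4], which gives one solution when $L$ is weakly Mosco-continuous everywhere.

**Corollary 3.3.** *Let $A$ be a nonempty weakly compact convex subset of a real Banach space $G$, equipped with the weak topology. Let $L:A\to2^A$ have nonempty convex values and a weakly sequentially closed graph. Assume that $\operatorname{dist}(a,L(x_k))\to0$ whenever $x_k\rightharpoonup b$ in $A$, $b\in F$ and $a\in L(b)$.*

*Consider the maps $\Phi:A\to G^*$ with bounded range such that, for sequences $x_k\rightharpoonup b$ in $A$,*
$$\limsup\langle\Phi(x_k),x_k-b\rangle\le0\ \Longrightarrow\ \liminf\langle\Phi(x_k),x_k-a\rangle\ge\langle\Phi(b),b-a\rangle\quad(a\in A).\tag{3.7}$$
*Then one connected component of $F$ contains, for every such $\Phi$, a point $b$ with $\langle\Phi(b),b-a\rangle\le0$ for all $a\in L(b)$. Every essential set has the same property.*

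*Proof.* We use Day's lemma [18, Section 2.8]: each point in the weak closure of a relatively weakly compact subset of a Banach space is the weak limit of a sequence from that subset. It shows that the graph of $L$ is weakly closed. So $L$ is upper semi-continuous with closed values, and $F$ is compact.

Take $H=G^*$, $J\equiv\{0\}$, $\beta(b,a)=b-a$ and $g(b,a)=\langle\Phi(b),b-a\rangle$. Then $g$ is bounded, and (H1), (H2), (H5)(a) and (H7) hold, with $K=D=A$. On a polytope, weak convergence is norm convergence, so (3.7) gives (H3).

For (H4), let $x_\alpha\to b$ weakly with $\limsup g(x_\alpha,b)\le0$, and fix $a\in A$. The net $(x_\alpha,g(x_\alpha,b),g(x_\alpha,a))$ has a cluster point $(b,\xi,\eta)$ with $\xi\le0$ and $\eta\le\limsup g(x_\alpha,a)$. By Day's lemma in $G\times\mathbb R^2$, this point is the limit of a sequence of such triples. Hence $\eta\ge g(b,a)$ by (3.7), which proves (2.1).

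For (H6) we argue as in [15, Proposition 2.7]. If $b\in F\setminus\operatorname{int}\Sigma$, there are $x_k\in A\setminus\Sigma$ with $x_k\rightharpoonup b$. For $a\in L(b)$,
$$g(x_k,a)\le\|\Phi(x_k)\|\operatorname{dist}(a,L(x_k))\to0.$$
The choice $a=b$ gives the premise of (3.7). Its conclusion gives $g(b,a)\le0$ for all $a\in L(b)$, so $b\notin\Sigma$. Theorem 3.1 now applies. □

In both examples below, $\beta(b,a)=b-a$ and $g=0$.

**Example 3.4.** Let $A=[0,20]$. Let $c$ be piecewise linear, with values $2,2,6,6,14,18$ at the nodes $0,2,4,8,12,20$, and put $L(b)=[c(b)-1,c(b)+1]$. Then
$$F=[1,3]\cup[5,7]\cup[9,11]\cup[14,18].$$
The levels $4,8,12,20$ are alternately rising and falling. So every admissible triple has a solution in each of the last three components. For the admissible operator $J\equiv\{-1\}$, the solutions are exactly $7$, $9$ and $18$. Thus the bound in Corollary 3.2 is attained, and a component of $F$ can contain no solution.

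**Example 3.5.** Hypothesis (H5) cannot be omitted. Let $A$ be the closed unit disc in $\mathbb R^2=\mathbb C$, with the Euclidean pairing, and let $L\equiv A$. Define
$$J(0)=1,\qquad J(re^{i\alpha})=\exp\big(i\min\{2\pi,\alpha/r\}\big)\quad(0<r\le1,\ 0\le\alpha\le2\pi).$$
This map is continuous away from $0$, and on each ray it equals $1$ near $0$. Hence it is continuous on every segment. Each $m(a,\cdot)$ is continuous, so all the other hypotheses hold with $f=m$ and $K=D=A$.

If $b$ were a solution, the choice $a=-J(b)$ would give $\langle J(b),b\rangle\le-1$. Then $|b|=1$ and $J(b)=-b$. But $J(b)=b$ on the unit circle, so there is no solution.

Condition (7) of [7, Theorem 3.1] asks, for a finite set $B$ and $b\in\operatorname{co}B$, for a point $\bar a\in A$ satisfying a weighted inequality. As printed, it always holds with $\bar a=b$, and the present example contradicts that theorem. The condition must be read with $\bar a\in B$, as its use in the minimax inequality requires.

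**Remark 3.6.** (1) With this reading, [7, Theorem 3.1] is a special case of Theorem 3.1. Its condition (7), with $\delta_0=1$ and all $\delta_h=0$, gives (H5)(a). Its condition (9) gives (H7) with $D=\{a_0\}$. Its conditions (1)–(6) give local separation and the remaining hypotheses.

(2) The following assumptions of [7] are not needed: para-compactness and boundedness of $A$, boundedness of $J(A)$, the upper bound on $g$, the $0$-diagonally concave relation, and the joint continuity condition (8). In a locally convex space, closed values of $L$ suffice in place of compact ones. Openness of $\Sigma$ is required only at fixed points, and the test point in the coercivity condition may vary with $b$.

(3) Let $\beta(b,a)=b-a$ and $g=0$, and let $J:A\to G^*$ be single-valued. The corrected condition (7) of [7] then forces $J$ to be monotone. To see this, take $B=\{a_1,a_2\}$, let $b$ be the midpoint, and use only the weights $\delta_0=\delta_h=1$ with $h=-\frac12(J(a_1)+J(a_2))$. In contrast, (H5)(b) holds for every quasi-monotone $J$ satisfying (H1). In that case (H6) and (H7) refer to $f=s$.

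(4) The set $Q$ cannot in general be replaced by a proper subset. If $L\equiv A$, with $A\subset\mathbb R^n$ compact and convex, then each $z\in A$ is the only solution for $J(b)=b-z$. When $F$ is neither compact nor locally connected, we do not know whether $Q$ can be replaced by a connected component.
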